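# A Short Proof of the Local Comparison Theorem for Preferential Gradient Descent Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two gradient descent algorithms for learning a linear function are compared, each following the geodesics of a metric built from a product prior. A theorem of Mahony and Williamson gives conditions under which one algorithm achieves a larger expected decrease in loss than the other. We prove this theorem by a single application of the arithmetic–geometric mean inequality. The argument treats the exact geodesic updates and gives a bound on the step size that is uniform in the current weight vector. It also shows how far the hypotheses can be weakened.

**Keywords:** Gradient descent, natural gradient, preferential structure, product prior, arithmetic–geometric mean inequality

## 1. Introduction

The performance of an online learning algorithm depends on how well its update suits the target. For example, the exponentiated gradient algorithm of Kivinen and Warmuth (1997) can improve on ordinary gradient descent when the target is sparse. Building on the natural gradient of Amari (1998), Mahony and Williamson (2001) interpreted such algorithms through a Riemannian metric derived from a prior on the weights, which they called a *preferential structure*. Martin et al. (2002) applied the approach to adaptive filters.

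The main theorem of Mahony and Williamson (2001, Theorem 8) compares the expected one-step decrease in loss for two product priors. Their proof, the only earlier one known to us, solves a constrained maximization problem. It introduces ratios of the two metrics as variables, eliminates one variable, examines the behaviour at the boundary, finds the critical point, and bounds the objective there.

In this paper we show that the maximization can be dispensed with. Up to a common constant, the initial rate of descent for a prior $\rho$ is the *trace* of a positive diagonal matrix whose *determinant* is inversely proportional to $\rho(w)$. The comparison of the two rates then takes one line. The first-order expression for the decrease and the determinant constraint already appear in the original proof (Equations 58 and 62 there), and the inequality between trace and determinant is classical. Our contribution is to combine them directly. The ratio of the two sides of this inequality is the measure $\omega$ of Dennis and Wolkowicz (1993), studied for preconditioning by Jung et al. (2023), and we use it to explain the hypotheses.

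Section 2 defines the algorithms. Section 3 contains the theorem and its proof. Section 4, which the proof does not need, discusses the hypotheses and gives examples. Two textbook facts are reviewed in Appendix A.

## 2. Problem Formulation

In this section we set out the model of Mahony and Williamson (2001, Section 9).

A learner observes $y=\langle w_*,x\rangle$, where $w_*\in\mathbb R^N$ is unknown and the inputs are iid with $E[xx^T]=I_N$. The squared loss of an estimate $w$, averaged over the input, is

$$\psi(w)=\tfrac12E\langle w-w_*,x\rangle^2=\tfrac12\|w-w_*\|^2 .$$

Let $\Omega$ be a compact set of positive volume in an open weight space $U\subseteq\mathbb R^N$. Let $p$ and $q$ be two product priors, and write $\rho$ for either one. The prior and its preferential metric are

$$\rho=\prod_{i=1}^N\phi_\rho^i,\qquad G_\rho=\operatorname{diag}\big((\phi^1_\rho)^2,\dots,(\phi^N_\rho)^2\big),\qquad\text{so that}\quad\det G_\rho=\rho^2. \tag{1}$$

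As usual for a Riemannian metric, the factors $\phi_\rho^i$ are positive and smooth on $U$. (Continuity suffices when the $i$th factor depends only on $w^i$; see Appendix A.)

Let $\gamma_\rho$ be the geodesic of $G_\rho$ with initial conditions

$$\gamma_\rho(0)=w,\qquad \dot\gamma_\rho(0)=-G_\rho(w)^{-1}(w-w_*). \tag{2}$$

The averaged learning algorithm moves from $w$ to $\gamma_\rho(s_\rho)$. The two step sizes are tied to a common parameter $r$ by the rule $s_\rho^N/\rho(w)=r^N\operatorname{vol}B_1/\operatorname{vol}\Omega$, where $B_1$ is the Euclidean unit ball. That is,

$$s_\rho=c\,r\,\rho(w)^{1/N},\qquad c:=(\operatorname{vol}B_1/\operatorname{vol}\Omega)^{1/N}. \tag{3}$$

The performance criterion is the expected change in loss, with the target distributed according to $p$:

$$D_\rho(w,r):=E^p_{w_*}[\Delta\psi_\rho(w)]=\int_\Omega\big[\psi(\gamma_\rho(s_\rho))-\psi(w)\big]\,p(w_*)\,dw_* . \tag{4}$$

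Finally, set

$$\Sigma(w):=\operatorname{diag}\left(\int_\Omega(w^i-w_*^i)^2p(w_*)\,dw_*\right). \tag{5}$$

The diagonal entries are positive because $p>0$ and $\operatorname{vol}\Omega>0$.

Neither prior is required to integrate to one over $\Omega$. Dividing (4) and (5) by $\int_\Omega p$, to obtain conditional expectations, changes neither the hypotheses nor the conclusion below.

## 3. Comparing the Two Learning Algorithms

In this section the comparison theorem is proved. Two standard facts are used (see Appendix A).

**(A)** A positive diagonal $N\times N$ matrix $M$ satisfies $\operatorname{tr}M\ge N(\det M)^{1/N}$, with equality exactly when $M$ is a multiple of the identity.

**(B)** Geodesics with initial data in a compact set exist on a common time interval. Their positions and velocities are jointly continuous in time and the initial data.

**Theorem 1** *In the setting of Section 2, let $K\subseteq\Omega$ be compact. Suppose that for every $w\in K$*

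$$p(w)<q(w) \tag{6}$$

*and*

$$\frac1N\operatorname{tr}\big(G_q(w)^{-1}\Sigma(w)\big)\le\det\big(G_q(w)^{-1}\Sigma(w)\big)^{1/N}. \tag{7}$$

*Then there is an $r_0>0$ such that, for all $w\in K$ and all $0<r\le r_0$,*

$$D_p(w,r)<D_q(w,r)<0. \tag{8}$$

**Proof** By (B) and compactness of $K\times\Omega$, there is an $r_1>0$ such that both updates exist for $0\le r\le r_1$ and (4) may be differentiated under the integral. The rate of descent

$$R_\rho(w,r):=-\frac{\partial D_\rho}{\partial r}=-c\,\rho(w)^{1/N}\int_\Omega\big\langle\gamma_\rho(s_\rho)-w_*,\,\dot\gamma_\rho(s_\rho)\big\rangle\,p(w_*)\,dw_*$$

is continuous on $K\times[0,r_1]$. Since $G_\rho$ is diagonal, (2) and (5) give

$$R_\rho(w,0)=c\operatorname{tr}M_\rho,\qquad M_\rho:=\rho(w)^{1/N}G_\rho(w)^{-1}\Sigma(w). \tag{9}$$

By (1), $\det M_\rho=\det\Sigma(w)/\rho(w)$. Using in turn (A), then (6), then (7) multiplied by $Nq(w)^{1/N}$, we obtain

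$$\boxed{\operatorname{tr}M_p\ \ge\ N(\det M_p)^{1/N}\ >\ N(\det M_q)^{1/N}\ \ge\ \operatorname{tr}M_q\ >\ 0.}$$

Thus $R_p-R_q$ and $R_q$ have positive minima on $K\times\{0\}$. By uniform continuity, $R_p>R_q>0$ on $K\times[0,r_0]$ for some $r_0>0$. Integrating from $0$ to $r$ and using $D_\rho(w,0)=0$ gives (8). ■

**Remark 2** *The case $K=\Omega$ is Theorem 8 of Mahony and Williamson (2001). The bounds on $G_p^{-1}$ and $G_q^{-1}$ assumed there follow from continuity and compactness. If both priors have mass one on $\Omega$, then (6) cannot hold throughout $\Omega$, so the theorem needs the localization described in their Remark 9. Theorem 1 covers both ways of localizing: one may take $\Omega$ smaller than the supports of the priors, or keep $\Omega$ and restrict only the current estimate to $K$.*

## 4. The Role of the Hypotheses

In this section we extract a sharper criterion from (9) and illustrate it.

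### 4.1 A Sharper Comparison

Following Dennis and Wolkowicz (1993), write $\omega(M)=\operatorname{tr}M/\big(N(\det M)^{1/N}\big)$, and put $\omega_\rho=\omega(G_\rho^{-1}\Sigma)$. By (A), $\omega_\rho\ge1$. Condition (7) says that $\omega_q\le1$. It can therefore hold only with equality, when $G_q(w)$ is a multiple of $\Sigma(w)$. This restriction is unnecessary.

**Corollary 3** *The conclusion of Theorem 1 remains true if (6) and (7) are replaced by*

$$q/p>(\omega_q/\omega_p)^N\quad\text{on }K. \tag{10}$$

*At a point $w$ where the opposite strict inequality holds, $D_q(w,r)<D_p(w,r)<0$ for all sufficiently small $r>0$.*

**Proof** Equation (9) did not use (6) or (7), and it can be written

$$R_\rho(w,0)=cN(\det\Sigma)^{1/N}\,\omega_\rho\,\rho^{-1/N}. \tag{11}$$

Hence (10) is equivalent to $R_p>R_q>0$ on $K\times\{0\}$, and the last paragraph of the proof of Theorem 1 applies. For the second claim, take $K=\{w\}$ and exchange the two rates. ■

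In particular, $q/p>\omega_q^N$ is sufficient. Mahony and Williamson state this condition, in different notation, at the end of their Section 9 and leave its meaning open. Equation (11) supplies one. Hold $\Sigma(w)$ fixed and let $G_p(w)$ range over the positive diagonal matrices of determinant $p(w)^2$. The smallest initial rate occurs when $G_p(w)$ is proportional to $\Sigma(w)$, so that $\omega_p=1$. Thus $q/p>\omega_q^N$ says exactly that *every* diagonal metric with volume element $p(w)$ has a larger initial rate of descent than $G_q$.

### 4.2 Examples

Take $K=\Omega=[-1,1]^N$. To see that (6) and (7) can hold together, choose for $|t|\le1$

$$\phi_p^i(t)=\tfrac18,\qquad\phi_q^i(t)=\tfrac14\sqrt{t^2+\tfrac13}.$$

Each has mass less than one on $[-1,1]$ and extends to a smooth positive probability density on $\mathbb R$. Since $\phi^i_q\ge1/(4\sqrt3)>1/8$, condition (6) holds. Moreover $\Sigma_{ii}=4^{-N}\big((w^i)^2+\frac13\big)$, so $G_q^{-1}\Sigma=4^{2-N}I_N$ and (7) holds.

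For a case that needs Corollary 3, let $N\ge2$. Compare the Laplace prior $\phi_p^i(t)=e^{-|t|/10}/20$ with ordinary gradient descent, for which $\phi_q^i=1$. Now $\Sigma$ is a multiple of $\operatorname{diag}\big((w^i)^2+v\big)$, where

$$v=\frac{\int_{-1}^1t^2e^{-|t|/10}\,dt}{\int_{-1}^1e^{-|t|/10}\,dt}\ \ge\ \frac{e^{-1/10}}3\ >\ \frac14 .$$

Condition (7) fails at $w=(1,0,\dots,0)$. However, $\omega_q\le(1+v)/v<5$ and $q/p\ge20^N$, so (10) holds throughout $\Omega$.

## 5. Conclusions

The local comparison theorem follows from the inequality between the trace and the determinant of a positive diagonal matrix. The prior and the step-size rule fix the determinant, and the trace is the initial rate of descent. The same calculation decides which algorithm is better for small steps whenever their initial rates differ. Like the original theorem, these results concern a single step and do not compare long-run convergence.

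## Appendix A. Background on Means and Geodesics

**Fact (A).** This is the arithmetic–geometric mean inequality. For completeness we give Pólya's proof (see Steele, 2004, Chapter 2). If $m_1,\dots,m_N>0$ have arithmetic mean $m$, then $x\le e^{x-1}$ gives

$$\prod_{i=1}^N\frac{m_i}{m}\le\exp\left(\sum_{i=1}^N\Big(\frac{m_i}m-1\Big)\right)=1,$$

with equality exactly when every $m_i=m$.

**Fact (B).** The position and velocity of a geodesic of a smooth metric solve a first-order ordinary differential equation on $U\times\mathbb R^N$ with smooth right-hand side (Lee, 1997, Chapter 4). The flow of such an equation is defined and continuous on an open set containing all initial data at time zero (Hartman, 1964, Chapter V). Restricting to a compact set of initial data gives (B).

Smoothness entered the proof only through (B). Suppose instead that $U$ is a product of open intervals and that each $\phi^i$ is a positive continuous function of $w^i$ alone. Let $\Phi_i$ be an antiderivative of $\phi^i$. In the coordinates $\Phi_i(w^i)$ the metric is Euclidean, so the geodesic with initial data $(w,V)$ is

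$$\gamma^i(s)=\Phi_i^{-1}\big(\Phi_i(w^i)+s\,\phi^i(w^i)V^i\big),\qquad\dot\gamma^i(s)=\frac{\phi^i(w^i)V^i}{\phi^i(\gamma^i(s))}.$$

This recovers the update formula of Mahony and Williamson (2001, Lemma 5). Each $\Phi_i$ is a homeomorphism between open intervals, so (B) follows from these expressions. Theorem 1 and Corollary 3 therefore also apply to priors with corners, such as the Laplace prior.
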